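# Where Does a Trapped Swarm Search? Escape Exponents of Distributed Swarm Learning on Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed swarm learning adds particle-swarm terms to local gradient steps, partly in the hope of leaving local optima. We ask which better models a trapped swarm can find, and how long each takes. For the CB-DSL update of Fan, Wang, Huo and Tian with learning rate $\alpha$, we show that each worker searches the Krylov spaces generated by its own gradients and Hessians at the trap. For smooth non-convex losses and stable swarm parameters that permit bursts, a better model at Krylov level $k$ is found within $\alpha^{-(k+1)\gamma-k-o(1)}$ rounds. The number $\gamma$ depends only on the swarm parameters. We prove a matching converse for every smooth loss at levels 0 and 1, and for quadratic losses with a well at every level. Thus the exponent jumps from $\gamma$ to at least $2\gamma+1$ when the better models are separated from every worker's gradient span. With exact gradients, the search is driven by data heterogeneity: one generic non-i.i.d. worker reaches every open set in time polynomial in $1/\alpha$, whereas workers that share a stationary point never leave it.

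**Index Terms:** Distributed swarm learning, particle swarm optimization, non-i.i.d. data, escape time, Krylov subspace, random matrix products.

## I. Introduction

Edge networks train non-convex models on many devices with small, dissimilar datasets. Communication-efficient and Byzantine-robust distributed swarm learning (CB-DSL) [1] addresses this setting by combining stochastic gradient descent (SGD) with particle swarm optimization (PSO). Each worker is pulled, with random strength, towards its own best model and the best model of the swarm. A model is uploaded only if it improves the score on a shared dataset.

One motivation in [1] is that the PSO terms help the swarm out of local optima. This is not obvious, because at a local optimum both pulls point back to the trap. Their coefficients are also scalars, so they can lengthen a displacement but supply no new direction. Finally, leaving the trap achieves nothing unless a worker lands on a model with a better score. We therefore ask where a trapped swarm searches, and obtain the following answers.

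- We identify nested sets $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$ for each worker and prove that $\mathcal K_k$ is searched within $\alpha^{-\gamma_k-o(1)}$ rounds, where $\gamma_k=(k+1)\gamma+k$. Barrier heights do not enter the exponent.
- We prove that $\gamma_0$ and $\gamma_1$ are exact for all smooth losses, and that no $\gamma_k$ can be lowered under our assumptions.
- We deduce that, with exact gradients in dimension $D$, generic heterogeneity gives escape within $\alpha^{-(D\gamma+D-1)-o(1)}$ rounds. A two-worker example attains this exponent.

Section II discusses earlier results and Section III gives the model. Sections IV and V state the escape bound and its converse. Section VI gives examples, Section VII concludes, and the appendices contain the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. The standard basis of $\mathbb R^2$ is $e_1,e_2$, and $\mathbf 1=e_1+e_2$. We write $a\wedge b=ab^T-ba^T$. Constants $c,C,K$ never depend on $\alpha$.

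## II. Related Work

The analyses of CB-DSL [1] and its decentralized successor [2] bound gradient norms and model divergence. They do not estimate escape times.

For a stagnating PSO particle, Poli [3] determined mean-square stability, and Herrmann, Erskine and Joyce [4] studied the Lyapunov exponent. The closest work is by Blackwell and Bratton [5], who traced bursts and power-law tails to the random coefficients. Wilke, Kok and Groenwold [6] observed that scalar coefficients make trajectories collapse to lines. Lehre and Witt [7] obtained finite hitting times in one dimension by adding noise. The global convergence results in [8], [9] concern models built on a weighted consensus point.

The number $\gamma$ is Kesten's tail exponent [10]. It is known to govern first passage times of random affine recursions [11], and the same mechanism produces heavy tails in stochastic optimization [12]. The value $\gamma_0=\gamma$ is therefore expected. These results concern large excursions, however, and do not give the time to hit a target that typical large excursions miss. Wang and Rhee [13] obtain a discrete family of exit exponents by another mechanism, namely counting truncated heavy-tailed jumps. All random inputs here are bounded.

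To our knowledge, the Krylov description and the exponents $\gamma_k$ for $k\ge1$ are new. Two proof devices are borrowed: fractional moments from localization theory [14], and approximation of matrix products by cone-preserving blocks, as in [15]. We prove the versions we use.

## III. Distributed Swarm Learning at a Local Optimum

### A. Update Rule

There are $U$ workers and a continuous score $G:\mathbb R^D\to\mathbb R$. Following [1], worker $i$ computes

$$w_{i,t+1}=w_{i,t}+c_0(w_{i,t}-w_{i,t-1})+c_1(w^p_{i,t}-w_{i,t})+c_2(w^g_t-w_{i,t})-\alpha g_{\xi}(w_{i,t}).\tag{1}$$

The personal best $w^p_{i,t}$ and the global best $w^g_t$ are replaced only on strict improvement of $G$. The map $g_\xi$ is the gradient of the loss on mini-batch $\xi$. Each worker has finitely many batches, each drawn with a fixed positive probability. *Exact gradients* means that there is one batch.

The batch and the scalars $c_1\sim\mathcal U(0,\delta_{c_1})$ and $c_2\sim\mathcal U(0,\delta_{c_2})$ are drawn independently in every round. Put $\delta=\delta_{c_1}+\delta_{c_2}$. The sum $\sigma=c_1+c_2$ has a bounded density that is continuous and positive on $(0,\delta)$.

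### B. The Trapped Swarm

All workers start at rest at a common model, as after a broadcast, and we take this model as the origin. The open set of better models is

$$\mathcal S=\{w:G(w)<G(0)\}.$$

The *escape time* $\tau$ is the first round in which a worker lies in $\mathcal S$. It is also the round of the first upload.

Before $\tau$, all stored best models equal $0$. Dropping the index $i$, each worker obeys

$$w_{t+1}=(1+c_0-\sigma_t)w_t-c_0w_{t-1}-\alpha g_{\xi_t}(w_t).\tag{2}$$

We run (2) for all $t$, so that $\tau$ is the least of $U$ hitting times. Let $Y_t$ be the $2\times D$ matrix with rows $w_t^T$ and $w_{t-1}^T$. Then

$$Y_{t+1}=A(\sigma_t)Y_t-\alpha e_1g_{\xi_t}(w_t)^T,\qquad A(\sigma)=\begin{pmatrix}1+c_0-\sigma&-c_0\\1&0\end{pmatrix}.\tag{3}$$

Write $\Pi_{j,t}=A(\sigma_{t-1})\cdots A(\sigma_j)$, with $\Pi_{t,t}=I$.

## IV. Escape Time Analysis

### A. Assumptions and Definitions

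**Assumption 1** (Smoothness). Every $g_\xi$ is $L$-Lipschitz and is differentiable at $0$. We put $b_\xi=g_\xi(0)$ and denote the derivative at $0$ by $H_\xi$.

By submultiplicativity, the limit $\kappa(s)=\lim_n(\mathbb E\|\Pi_{0,n}\|^s)^{1/n}$ exists for $s\geq0$ and equals the infimum over $n$.

**Assumption 2** (Stability with bursts). We have $0<c_0<1$, and there is $\gamma>0$ such that $\kappa(\gamma)=1$ and $\kappa(s)<1$ for $0<s<\gamma$.

Section VI verifies Assumption 2 for common parameter choices. The *search sets* of a worker are

$$\mathcal K_{-1}=\{0\},\qquad \mathcal K_0=\operatorname{span}\{b_\xi\}_\xi,\qquad \mathcal K_{k+1}=\bigcup_\xi\,(\mathcal K_0+H_\xi\mathcal K_k).$$

With exact gradients, $\mathcal K_k=\operatorname{span}\{b,Hb,\dots,H^kb\}$. The *escape exponents* are

$$\gamma_k=(k+1)\gamma+k.$$

### B. Escape Bound

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\mathcal S$ meets the set $\mathcal K_k$ of some worker. Then, for every $\varepsilon>0$,*

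$$\lim_{\alpha\to0}\mathbb P(\tau\le\alpha^{-\gamma_k-\varepsilon})=1.$$

*Proof.* See Appendix A. ∎

*Remark 1.* The exponent has an intuitive reading. Gradients create displacements of size $\alpha$, and a burst magnifies one to size $1$ with probability about $\alpha^\gamma$. At a distant point $z$, the worker acquires a sideways velocity of size $\alpha$ from $g_\xi(z)$. To expose this new direction, later coefficients must cancel $z$ to relative accuracy $\alpha$ and then magnify what remains. Each turn therefore costs a factor $\alpha\cdot\alpha^\gamma$.

## V. Converse Analysis and the Role of Non-i.i.d. Data

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\mathcal S$ lies in a compact set $\mathcal C$ disjoint from the set $\mathcal K_{k-1}$ of every worker. Assume that either*

1. *$k\in\{0,1\}$, or*
2. *all workers use exact gradients, and each local loss agrees with a quadratic outside $\mathcal C$.*

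*Then, for every $\varepsilon>0$, there is $C$ such that, for all small $\alpha$ and all $T$,*

$$\mathbb P(\tau\le T)\le C\,U\,T\,\alpha^{\gamma_k-\varepsilon}.$$

*Proof.* See Appendix B. ∎

When both theorems apply with the same $k$, we obtain

$$\frac{\log\tau}{\log(1/\alpha)}\longrightarrow(k+1)\gamma+k\quad\text{in probability}.\tag{4}$$

*Remark 2.* On its fastest time scale the swarm searches the union of the workers' gradient spans, not their sum. A compact target outside that union has exponent at least $2\gamma+1$, even if it lies in a plane spanned by two workers' gradients. With mini-batches, shared training samples can enlarge each span and so lower the exponent.

*Remark 3.* With exact gradients, $\mathcal K_{D-1}=\mathbb R^D$ whenever $H$ has distinct eigenvalues and $b$ is orthogonal to none of its eigenvectors. One such worker finds any nonempty $\mathcal S$ within $\alpha^{-(D\gamma+D-1)-o(1)}$ rounds. If instead all local losses are stationary at the trap, then every $b$ vanishes and $\tau=\infty$.

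*Remark 4.* Let $B=\max_\xi\|b_\xi\|$. For $0<s<\gamma$ and small $\alpha L$, Appendix B also shows that (2) satisfies

$$\sup_t\mathbb E\|w_t\|^s\le C(\alpha B)^s.\tag{5}$$

Consider the label-skew model of [1] with exact gradients, at a stationary point of the population loss. There $B$ is at most the earth mover's distance of [1] times the largest class-wise gradient norm. Hence (5) bounds the model divergence of a trapped worker uniformly in time.

## VI. Examples

### A. Parameter Setting

Let $\delta_{c_1}=\delta_{c_2}$ and $0<c_0<1$. Assumption 2 holds, with $\gamma>2$, if

$$2(1-c_0)<\delta<\frac{24(1-c_0^2)}{7-5c_0}.\tag{6}$$

The right inequality is the mean-square stability condition $\kappa(2)<1$ of [3]. The left one gives $\kappa(s)>1$ for large $s$, as shown in Appendix A-A. Since $\log\kappa$ is finite and convex with $\kappa(0)=1$, the required $\gamma$ exists.

For the choice $\delta_{c_1}=\delta_{c_2}=1$ of [1], condition (6) covers every $c_0\in(0,0.88]$. It also covers the common PSO setting $c_0=0.7298$, $\delta_{c_1}=\delta_{c_2}=1.496$. The value $c_0=1$ in the experiments of [1] is excluded. There $\det A(\sigma)=1$, so the products never contract.

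### B. Every Exponent Occurs

Take $H\succ0$ and $b$ as in Remark 3, and fix $0\le k\le D-1$. Choose $z\in\mathcal K_k\setminus\mathcal K_{k-1}$ and a closed ball $\mathcal C$ around $z$ that misses $\mathcal K_{k-1}$. Let $\varphi$ be smooth and supported in $\mathcal C$, with $\varphi(z)>\frac12z^THz$. Give two workers the losses

$$F_{1,2}(w)=\tfrac12w^THw\pm b^Tw-\varphi(w),\qquad G=\tfrac12(F_1+F_2).$$

The origin is a strict local minimum of $G$, and $z\in\mathcal S\subseteq\mathcal C$. Exact gradient averaging stays at the origin forever, while CB-DSL escapes according to (4).

## VII. Conclusion

A trapped CB-DSL worker searches its Krylov spaces at a cost of $\gamma+1$ in the exponent per level. This cost is exact at the first two levels for all smooth losses, and at every level in the worst case.

The results are asymptotic in $\alpha$ for a fixed problem, and the constants in Theorem 1 may be very poor in high dimension. They concern scalar coefficients and a common initial model. For $k\ge2$, losses that are not quadratic outside the target may allow faster routes, which we have not classified.

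## Appendix A: Proof of Theorem 1

We fix one worker and study (2).

### A. Words and Bursts

Put $\ell=(1,-c_0)^T/(1-c_0)$ and $P=\mathbf 1\ell^T$. Then $\ell^T\mathbf 1=1$ and

$$A(0)^m=P+c_0^m(I-P).\tag{7}$$

Let $Q$ be the rotation by $\pi/2$. The identity $MQM^T=(\det M)Q$ gives

$$\Pi_{0,j}\,Q\,\Pi_{0,n}^T\ell=c_0^{\,j}\,Q\,\Pi_{j,n}^T\ell.\tag{8}$$

A *word* is a finite list of coefficients in $[0,\delta]$, called letters, with a batch for each. If $M$ is its matrix product, its *gain* is $\ell^TM\mathbf 1$. Thus $PMP$ equals the gain times $P$. The worker *follows* a word if it draws the listed batches and its coefficients match the letters within a tolerance. For a fixed word and tolerance, this has positive probability independent of $\alpha$. Tolerances are always chosen after the word.

In the basis $\{\mathbf 1,(c_0,1)^T\}$ we have $P=\operatorname{diag}(1,0)$, and the first coordinate of $x$ is $\ell^Tx$. Call a matrix *good* if it equals $\mu(P+\Delta)$, where $|\mu|\ge4$ and the entries of $\Delta$ in this basis have modulus at most $1/8$.

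A good matrix maps the wide cone $|x_2|\le|x_1|$ into the narrow cone $|x_2|\le|x_1|/3$. On the wide cone it multiplies $|x_1|$ by at least $3|\mu|/4$. For a product $M$ of good matrices, the first row therefore vanishes at no nonzero vector of the wide cone, and dominates the second row there. Hence $|M_{12}|\le|M_{11}|$ and $\|M\|\le C|M_{11}|$, which gives

$$\|M\|\le C\,|\ell^TMx|/|\ell^Tx|\quad\text{for nonzero }x\text{ in the narrow cone}.\tag{9}$$

This also proves the claim used after (6). If $\delta>2(1-c_0)$, the letter $\delta$ has gain $1-\delta/(1-c_0)<-1$. Repeating it between long runs of zeros gives a word, of length $N$ say, near which all words have good matrices. Thus $\kappa(s)^N\ge c\,3^s$ with $c>0$ independent of $s$.

**Lemma 1.** *For each $\varepsilon>0$ there is $K$ with the following property. For all small $\alpha$ there are an integer $n\le K\log(1/\alpha)$ and an event, determined by $\sigma_0,\dots,\sigma_{n-1}$ and of probability at least $\alpha^{\gamma+\varepsilon}$, on which some numbers $1=a_0\le\dots\le a_n\le K/\alpha$ satisfy*

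$$\|\Pi_{j,t}\|\le Ka_t/a_j,\qquad \sum_j1/a_j\le K,\qquad |\ell^T\Pi_{0,n}\mathbf 1|\ge1/\alpha.$$

We call this event a *burst*.

*Proof.* We have $\mathbb E\|\Pi_{0,N}\|^\gamma\ge1$, and the norm lies in $[c_0^{N/2},C^N]$. Splitting this interval dyadically gives $R_N$ with

$$\mathbb P(\|\Pi_{0,N}\|\ge R_N)\ge cR_N^{-\gamma}/N.$$

Since $\mathbb E\|\Pi_{0,N}\|^{\gamma/2}$ decays exponentially, $R_N$ grows at least exponentially.

Both $\{\mathbf 1,A(\delta)\mathbf 1\}$ and $\{\ell,A(\delta)^T\ell\}$ are bases. So every matrix $M$ admits $\sigma',\sigma''\in\{0,\delta\}$ with

$$|\ell^TA(\sigma')MA(\sigma'')\mathbf 1|\ge c\|M\|.$$

Surround the $N$ steps by these two letters and then by runs of zeros. By (7), a run length and tolerance independent of $N$ make the resulting block good, with $|\mu|\ge cR_N$, once $N$ is large. Such a block has probability at least $cR_N^{-\gamma}/N$.

Concatenate such blocks. Set $a_t=|\ell^T\Pi_{0,t}\mathbf 1|$ at block boundaries, and keep it constant between them. Each block multiplies $a_t$ by at least $cR_N\geq 3$ and at most a constant depending on $N$. Stop at the first boundary $n$ with $a_n\ge1/\alpha$. The stated inequalities follow from (9) and geometric growth.

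At most $\lceil\log(1/\alpha)/\log(cR_N)\rceil$ blocks are needed. For large fixed $N$, they all occur with probability at least $c_N\alpha^{\gamma+\varepsilon/2}$. Retaining the most likely value of $n$ loses only a logarithmic factor. ∎

For a burst, define

$$u=\alpha\Pi_{0,n}^T\ell,\qquad f=\alpha\sum_{j<n}(\ell^T\Pi_{j+1,n}e_1)\,b_{\xi_j}.$$

By Lemma 1, $(u,f)$ lies in a compact set $\mathcal B\subset\mathbb R^2\times\mathcal K_0$, independent of $\alpha$, on which $|u^T\mathbf 1|\ge1$.

**Lemma 2.** *Let a burst start from $Y_0=xz^T+\alpha Z$, where $z$ and $Z$ are bounded independently of $\alpha$, $\|x\|\le1$, and $|u^Tx|\le\alpha$. Then the states stay bounded, and*

$$\big\|Y_n^T\ell-\alpha^{-1}(u^Tx)z-Z^Tu+f\big\|\le C_K\|x\|\|z\|+o(1),\tag{10}$$

*where $C_K$ does not depend on the bounds for $z$ and $Z$.*

*Proof.* Write $x=x'+a\mathbf 1$ with $u^Tx'=0$, so that $|a|\le\alpha$. Since $x'$ is parallel to $Qu$, identity (8) gives

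$$\|\Pi_{0,j}x'\|=c_0^{\,j}\|x'\|\,\frac{\|\Pi_{j,n}^T\ell\|}{\|\Pi_{0,n}^T\ell\|}\le C_K\|x'\|.$$

Put $X_t=Y_t-\Pi_{0,t}x'z^T$, so that $X_0=O(\alpha)$. By (3), Lemma 1 and $\|g_\xi(w)\|\le B+L\|w\|$,

$$\|X_t\|/a_t\le O(\alpha)+\alpha KL\sum_{j<t}\|X_j\|/a_j.$$

As $\alpha n\to0$, Gronwall's inequality gives $\|X_t\|=O(\alpha a_t)=O(1)$.

The left side of (10) is the error from replacing each $g_{\xi_j}(w_j)$ by $b_{\xi_j}$ in the solution of (3). It is at most

$$\alpha\|\ell\|KL\sum_{j<n}\frac{a_n}{a_j}\big(C_K\|x'\|\|z\|+O(\alpha a_j)\big)\le C_K'\|x\|\|z\|+O(\alpha n).\qquad∎$$

### B. Turning, Aiming and Landing

**Lemma 3.** *Every real number is the gain of a word. Moreover, some word of gain zero has a letter in $(0,\delta)$ with respect to which the gain has nonzero derivative $\mu'$.*

We call this word the *turning word* and this letter its *pivot*.

*Proof.* Along any word, the numbers $\zeta_t=\ell^T\Pi_{0,t}\mathbf 1$ and $\chi_t=e_1^T\Pi_{0,t}\mathbf 1$ start at $1$ and satisfy

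$$\zeta_{t+1}=\zeta_t-\frac{\sigma_t\chi_t}{1-c_0},\qquad \chi_{t+1}=c_0\chi_t+(1-c_0)\zeta_{t+1}.$$

If no gain were negative, all $\chi_t$ would be nonnegative and all gains would lie in $[0,1]$. This contradicts Lemma 1, so a negative gain exists.

Joining two words by a long run of zeros multiplies their gains, up to an arbitrarily small error. With Lemma 1, this shows that gains are unbounded in both directions. Shrinking all letters continuously to zero gives the intermediate values.

Finally, take a word of negative gain whose letters are below $\delta$. Starting from the zero word, raise its letters to their values one at a time, and stop when the gain first vanishes. The gain is affine in the letter being raised and was positive when that letter was zero. This letter is the pivot. ∎

*Aiming words.* Enumerate the batches as $\xi^1,\dots,\xi^q$, with any chosen batch first, and fix a word of gain $-\sqrt2$. An aiming word consists of:

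1. $m_l$ zeros with batch $\xi^l$, for $l=1,\dots,q$;
2. the fixed word of gain $-\sqrt2$;
3. $m'_l$ zeros with batch $\xi^l$, for $l=1,\dots,q$.

Let $y=\sum_l\theta_lb_{\xi^l}\in\mathcal K_0$. Since $\sqrt2$ is irrational, we can let all $m_l,m'_l\to\infty$ with $(\sqrt2m_l-m'_l)/(1-c_0)\to\theta_l$. Along this sequence, all subproducts are uniformly bounded. Writing $m$ for the total length, we have

$$\Pi_{0,m}\to-\sqrt2P,\qquad -\sum_{j<m}\Pi_{j+1,m}e_1b_{\xi_j}^T\to\Phi_0+\mathbf 1y^T,\tag{11}$$

where $\Phi_0$ has rows in $\mathcal K_0$ and does not depend on $y$.

To see this, expand the zero runs by (7) and use $Pe_1=\mathbf 1/(1-c_0)$. The $P$ terms give $\mathbf 1\sum_l(\sqrt2m_l-m_l')b_{\xi^l}^T/(1-c_0)$. What remains consists of convergent geometric series, finitely many terms from the fixed word, and an exponentially small error.

*Landing words.* Take a word of gain $\mu$ and surround it by long runs of zeros. For small $\alpha$, following it takes any state $Y$ in a given bounded set arbitrarily close to $\mu\mathbf 1\ell^TY$.

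### C. The Cost of a Point

Say that $z$ has *cost* $\beta$ if the following holds. For all $\varepsilon,K_0>0$ there is $K'$ such that, for all small $\alpha$ and every initial state with $\|Y_0\|\le K_0\alpha$, some deterministic $n\le K'\log(1/\alpha)$ satisfies

$$\mathbb P\Big(\|Y_n-\mathbf 1z^T\|\le\varepsilon,\ \max_{t\le n}\|Y_t\|\le K'\Big)\ge\alpha^{\beta+\varepsilon}.$$

The points of cost $\beta$ form a closed set. By landing, this set is invariant under real scaling.

**Lemma 4.** *Every $y\in\mathcal K_0$ has cost $\gamma$.*

*Proof.* Fix the burst of Lemma 1, and follow a long aiming word for $\Lambda y$. By (11), the state becomes $\alpha Z$, where $\|Z-\Lambda\mathbf 1y^T\|$ is bounded independently of $\Lambda$. After a burst, Lemma 2 with $x=0$ gives

$$Y^T\ell=\Lambda(u^T\mathbf 1)y+O(1),$$

again with a bound independent of $\Lambda$. Fix $\Lambda$ large. Partition the range of $u^T\mathbf 1$ into finitely many short intervals and retain the most likely one. Land with gain $1/(\Lambda\rho)$, where $\rho$ lies in that interval. Apart from the burst, these steps cost a constant factor in probability. ∎

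**Lemma 5.** *If $z$ has cost $\beta\geq0$, then $y+H_\xi z$ has cost $\beta+\gamma+1$ for every $y\in\mathcal K_0$ and every batch $\xi$.*

*Proof.* Lemma 4 covers $z=0$, so let $z\ne0$. Write $g=g_\xi$ and $b=b_\xi$. Fix $\varepsilon\in(0,1)$, and with it the burst and the compact set $\mathcal B$.

*Step 1: Resting at $z$.* Reach $z$ with an accuracy $\varepsilon'\le\varepsilon$ to be chosen in Step 3. By (2), the angular momentum $J_t=w_{t-1}\wedge w_t$ obeys

$$J_{t+1}=c_0J_t+\alpha\,g_{\xi_t}(w_t)\wedge w_t,$$

whatever the value of $\sigma_t$. The path so far is bounded, so $J_t=O(\alpha)$.

Now follow a long run of zeros with batch $\xi$. The state stays within $O(\varepsilon')$ of $\mathbf 1z^T$, and $J_t/\alpha$ comes within $O(\varepsilon')$ of $g(z)\wedge w_t/(1-c_0)$. Resetting the clock and using $z\neq0$, we can write

$$w_{-1}=\varsigma w_0+\alpha r,\qquad (w_0,\varsigma,r)=\Big(z,\,1,\,\frac{g(z)}{1-c_0}\Big)+O(\varepsilon').\tag{12}$$

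*Step 2: Turning and aiming.* Follow the turning word with batch $\xi$, and then an aiming word for some $y'\in\mathcal K_0$ with $\xi$ listed first. Let $m$ be the combined length. By (3), $Y_m=xw_0^T+\alpha Z$, where

$$x=\Pi_{0,m}\binom1\varsigma,\qquad Z=\Pi_{0,m}e_2r^T-\sum_{j<m}\Pi_{j+1,m}e_1\,g_{\xi_j}(\chi_jw_0)^T+O(\alpha),\tag{13}$$

and $\chi_j=e_1^T\Pi_{0,j}(1,\varsigma)^T$. We first evaluate (13) at *nominal values*, meaning exact letters and no error terms in (12) and (13).

Consider the turning word followed by zeros only. Its gain is zero, so $\chi_j=O(c_0^{\,j})$. The vector $\nu_j=\Pi_{j,n}^T\ell$ is the same for all large $n$. Since $\nu_0\perp\mathbf 1$, we have $\nu_0=\lambda(1,-1)^T$ with $\lambda\ne0$. The second coordinate of (8) gives

$$e_1^T\nu_{j+1}=\lambda c_0^{-j-1}\chi_j.$$

With these $\chi_j$, define the absolutely convergent series

$$h(z)=\frac{g(z)-b}{1-c_0}+\sum_{j\ge0}c_0^{-j-1}\chi_j\big(g(\chi_jz)-b\big).$$

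Return to (13) and let the aiming word lengthen. For fixed $j$, we have $\Pi_{j,m}\to-\sqrt2\,\mathbf 1\nu_j^T$. The $\chi_j$ decay geometrically until the word of gain $-\sqrt2$ begins, and are exponentially small in $m$ from then on. Split each gradient into its value at $0$ and the remainder. Then (11) and dominated convergence give

$$Z\to\Phi_1+\mathbf 1\big(y'+\sqrt2\lambda h(z)\big)^T,\tag{14}$$

where $\Phi_1$ has rows in $\mathcal K_0$ and does not depend on $y'$.

Next, displace the pivot by $d$, with $|d|\le m^{-2}$. This changes $Z$ by $O(m|d|)$, so (14) holds uniformly in $d$. The vector $x$ is affine in $d$. Its value at $d=0$ is exponentially small in $m$, and its slope tends to $-\sqrt2\mu'\mathbf 1$. Hence $\|x\|=O(m^{-2})$. Also, for $(u,f)\in\mathcal B$ and large $m$, the number $u^Tx$ has strictly opposite signs at $d=\pm m^{-2}/2$.

*Step 3: Matching the burst.* Fix $y''\in\mathcal K_0$. For each $(u^*,f^*)\in\mathcal B$, formula (14) lets us choose $y'$ so that

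$$Z^Tu^*-f^*\to\sqrt2\lambda\,(u^{*T}\mathbf 1)\,\big(h(z)+y''\big).\tag{15}$$

Fix the aiming word long enough that, throughout the pivot range, the error in (15) is below $\varepsilon$, $\|x\|<1$, and $C_K\|x\|\|z\|<\varepsilon$. We also require that the sign change occurs and that the pivot range lies inside $(0,\delta)$.

By continuity, these strict conditions persist for $(u,f)$ near $(u^*,f^*)$, provided that $\varepsilon'$, $\alpha$ and the tolerance on the other letters are small. Cover $\mathcal B$ by finitely many such neighborhoods, and choose $\varepsilon'$ to suit them all. For each $\alpha$, retain the most likely neighborhood and use its aiming word. Require the next steps to form a burst with $(u,f)$ in that neighborhood. This has probability at least $c\alpha^{\gamma+\varepsilon}$, independently of the earlier steps.

*Step 4: The pivot.* Condition on all draws so far except the pivot. Then $u^Tx$ is an affine function of the pivot, with bounded slope and a zero in the middle half of its range. The density of $\sigma$ is bounded below on that range. Hence $|u^Tx|\le\varepsilon\alpha$ with conditional probability at least $c\alpha$.

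On this event Lemma 2 applies, and $Y^T\ell$ ends within $O(\varepsilon)$ of the right side of (15). Landing with gain $1/(\sqrt2\lambda u^{*T}\mathbf 1)$ brings the state within $O(\varepsilon)$ of $\mathbf 1(h(z)+y'')^T$. The whole path is bounded, has length $O(\log(1/\alpha))$, and has probability at least $c\alpha^{\beta+\gamma+1+2\varepsilon}$. Thus $h(z)+y''$ has cost $\beta+\gamma+1$.

*Step 5: Linearization.* As $\eta\to0$, dominated convergence gives

$$\frac{h(\eta z)}{\eta}\to N H_\xi z,\qquad N=\frac1{1-c_0}+\sum_{j\ge0}c_0^{-j-1}\chi_j^2\in(0,\infty).$$

Apply Steps 1–4 to $\eta z$, which has cost $\beta$, with $y''=\eta Ny$. Rescale by $1/(\eta N)$ and use closedness. ∎

### D. Completion of the Proof

By Lemmas 4 and 5, every point of $\mathcal K_k$ has cost $\gamma_k$. Choose such a point in the open set $\mathcal S$, and fix $K_0$. Consider $W=\lceil\alpha^{-\gamma_k-2\varepsilon}\rceil$ consecutive windows of length $\lceil K'\log(1/\alpha)\rceil$. Call a window *ready* if it starts with $\|Y\|\le K_0\alpha$.

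By (5), whose proof in Appendix B does not use this appendix, and Markov's inequality, fewer than $W/2$ windows are ready with probability at most $CK_0^{-s}$. Given the past, each ready window hits $\mathcal S$ with probability at least $\alpha^{\gamma_k+\varepsilon}$. So the probability of no hit is at most

$$CK_0^{-s}+(1-\alpha^{\gamma_k+\varepsilon})^{W/2}.$$

Let $\alpha\to0$ and then $K_0\to\infty$. The windows occupy at most $\alpha^{-\gamma_k-3\varepsilon}$ rounds for small $\alpha$, and $\varepsilon$ was arbitrary. ∎

## Appendix B: Proof of Theorem 2

By a union bound, it suffices to show that $\mathbb P(w_t\in\mathcal C)\le C\alpha^{\gamma_k-\varepsilon}$ for one worker, uniformly in $t$. In case 2, first replace the loss by its quadratic everywhere. This does not change the first entrance time to $\mathcal C$.

*Step 1: Expansion.* Put $\omega_{j,t}=e_1^T\Pi_{j+1,t}e_1$. Then

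$$w_t=-\alpha\sum_{j<t}\omega_{j,t}\,g_{\xi_j}(w_j),\qquad\text{and we define}\qquad \bar w_t=-\alpha\sum_{j<t}\omega_{j,t}\,b_{\xi_j}\in\mathcal K_0.$$

The vector $\bar w_t$ is affine in each $\sigma_j$, with derivative $-\omega_{j,t}\bar w_j$. For $S=\{j_1<\dots<j_m\}\subseteq\{0,\dots,t-1\}$, its mixed derivative is therefore

$$\partial_S\bar w_t=(-1)^m\,\omega_{j_m,t}\,\omega_{j_{m-1},j_m}\cdots\omega_{j_1,j_2}\,\bar w_{j_1}.\tag{16}$$

This does not depend on $(\sigma_j)_{j\in S}$. With $\partial_\emptyset\bar w_t=\bar w_t$, define

$$V_{k,t}=\sum_{|S|\ge k}(\alpha L)^{|S|}\,\|\partial_S\bar w_t\|.$$

We have $\|w_t-\bar w_t\|\le\alpha L\sum_j|\omega_{j,t}|\|w_j\|$ and $V_{1,t}=\alpha L\sum_j|\omega_{j,t}|V_{0,j}$. Induction on $t$ gives

$$\|w_t\|\le V_{0,t},\qquad\|w_t-\bar w_t\|\le V_{1,t}.\tag{17}$$

*Step 2: A mixed moment bound.* Fix $0<s<\gamma$ and $0\le p<1$. Assumption 2 gives $\mathbb E|\omega_{j,t}|^s\le C\theta^{t-j}$ with $\theta<1$. Hence $\mathbb E\|\bar w_j\|^s\le C(\alpha B)^s$, by subadditivity if $s\le1$ and by Minkowski's inequality otherwise. The factors in (16) are independent, so

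$$\mathbb E\|\partial_S\bar w_t\|^s\le C^{m+1}(\alpha B)^s\theta^{t-j_1},$$

where $j_1=t$ if $S$ is empty.

For fixed vectors $a$ and $a'\ne0$, projection onto $a'$ and boundedness of the density give

$$\mathbb E\|a+\sigma a'\|^{-p}\le C_p\|a'\|^{-p}.$$

Apply this to each $\sigma_j$, $j\in S$, in turn. The average of $\|\bar w_t\|^{-p}$ over these variables is at most $C_p^m\|\partial_S\bar w_t\|^{-p}$. With the convention $0/0=0$, we obtain

$$\mathbb E\,\frac{\|\partial_S\bar w_t\|^{s+p}}{\|\bar w_t\|^{p}}\le C^{m+1}(\alpha B)^s\theta^{t-j_1}.$$

Let $r=\max(1,s+p)$. The functional $X\mapsto\big(\mathbb E[|X|^{s+p}/\|\bar w_t\|^p]\big)^{1/r}$ is subadditive. Moreover, $\sum_{|S|=m}\theta^{(t-j_1)/r}\le C^m$, because $S$ is determined by $m$ positive gaps with sum $t-j_1$. For small $\alpha L$, the sum over $m\ge k$ is dominated by a geometric series, and

$$\mathbb E\,\frac{V_{k,t}^{\,s+p}}{\|\bar w_t\|^{p}}\le C(\alpha B)^s(\alpha L)^{k(s+p)}.\tag{18}$$

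Taking $k=p=0$ and using (17) proves (5).

*Step 3: Geometry.* We claim that $w_t\in\mathcal C$ implies

$$V_{k,t}\ge c\qquad\text{and}\qquad\|\bar w_t\|\le CV_{k,t}.\tag{19}$$

For $k=0$, this follows from (17) and $0\notin\mathcal C$.

For $k=1$, inequality (17) gives $V_{1,t}\ge\operatorname{dist}(\mathcal C,\mathcal K_0)>0$. Since $\mathcal C$ is bounded, $\|\bar w_t\|\le\|w_t\|+V_{1,t}\le CV_{1,t}$.

In case 2 with $k\ge2$, iterate the identity $w_t=\bar w_t-\alpha\sum_j\omega_{j,t}Hw_j$. Every $\partial_S\bar w_t$ is a multiple of $b$, so there are scalars $q_m$ with

$$w_t=\sum_S(\alpha H)^{|S|}\partial_S\bar w_t=\bar w_t+\sum_{m=1}^{k-1}q_mH^mb+R,\qquad\|R\|\le V_{k,t}.$$

If $b,\dots,H^{k-1}b$ are linearly dependent, then $\mathcal K_{k-1}$ is $H$-invariant and the worker never enters $\mathcal C$. Otherwise $V_{k,t}\ge\operatorname{dist}(\mathcal C,\mathcal K_{k-1})>0$. Extracting the coefficient of $b$ gives $\|\bar w_t\|\le C\|w_t-R\|\le C'V_{k,t}$. This proves (19).

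By (18), (19) and Markov's inequality,

$$\mathbb P(w_t\in\mathcal C)\le C\alpha^{(k+1)s+kp}.$$

Choosing $s$ close to $\gamma$ and $p$ close to $1$ completes the proof. ∎
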